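# The Worst-Case Cost of Forbidding Demand Splitting in Intra-Ring Synchronous Optical Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many add-drop multiplexers can be saved by splitting demands among the rings of a synchronous optical network (SONET). We assume that each node pair has at most one demand, that each demand fits on one ring, and that the number of rings is unrestricted. The worst-case ratio of the non-split optimum to the split optimum is then exactly 5/3. It is exactly 11/7 for planar demand graphs, and also for rings limited to four nodes. For demand graphs of treewidth at most $w$, it is exactly $(5w-4)/(3w-2)$ when $w\ge3$, and the same formula holds for $w=1,2$ if rings have no node limit. If no demand exceeds a fraction $\alpha$ of the ring capacity, the ratio is $1+\sqrt{2\alpha}+O(\alpha)$. All the upper bounds come from polynomial-time rounding procedures.

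*Subject classifications:* Network design, worst-case analysis.
*Other key words:* SONET ring, demand splitting, rounding.

---

In intra-ring SONET design, the traffic between two nodes must be carried on rings that contain both of them. Each ring has a traffic capacity $b$ and admits at most $R$ nodes. Placing a node on a ring requires an *add-drop multiplexer* (ADM), and the planner minimizes the number of ADMs. The planner must also decide whether one demand may be divided among several rings. A network without such splitting is simpler to manage, but it can be more expensive.

Sherali et al. (2000) formulated the split problem and compared the two policies computationally. On their three test sets, the ratios of the average non-split and split optima were 1.00, 1.01, and 1.00. We ask how large this ratio can be, and which features of an instance control it.

Call the supremum of the ratio over a class of instances the *price of non-splitting* for that class. Table I lists our results. Splitting can save a fraction of the ADMs arbitrarily close to 40%, and never more. The bounds for planarity, for treewidth $w\ge3$, and for node limits $R\ge4$ all follow from one rounding result, Proposition 3, which depends only on the density of the demand graph.

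**Table I. The Price of Non-Splitting**

| Class of instances | Price |
|---|---|
| All | $5/3$ |
| Triangle-free demand graph | $3/2$ |
| Planar demand graph, any fixed $R\ge4$ | $11/7$ |
| Treewidth (or degeneracy) at most $w$, where $w\ge3$ | $(5w-4)/(3w-2)$ |
| The same with $w=1,2$ and no node limit | $1,\ 3/2$ |
| $R=2,3,4$ | $1,\ 4/3,\ 11/7$ |
| Node limit $R$, as $R\to\infty$ | $5/3-4/(9R)+O(R^{-3/2})$ |
| Demands at most $\alpha b$, as $\alpha\to0$ | $1+\sqrt{2\alpha}+O(\alpha)$ |

*Note:* Demands are at most $b$ and the number of rings is unrestricted. Parameters not fixed in a row, including $b$, are free.

Sutter et al. (1998) and Lee et al. (2000) give exact algorithms for the non-split problem. Goldschmidt et al. (2003) give approximation algorithms for unit demands. We are not aware of an earlier worst-case comparison of the two policies in this model. The closest result is that of Archetti et al. (2006), who show that splitting deliveries in vehicle routing saves at most 50%, and that this is tight. Two other notions of splitting have been studied for SONET rings. Schrijver et al. (1998) and Skutella (2016) bound the change in link load when a demand may use both directions of one ring. Epstein and Levin (2007) allow a traffic stream to be cut at intermediate nodes. Neither operation is available here.

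We use two known ideas. The first is to round a solution whose support is a forest, as in Lenstra et al. (1990); Dror and Trudeau (1990) establish the analogous structure for split deliveries. The second, used in Proposition 4, is to cut a tree into connected pieces from the leaves upward, as in Goldschmidt et al. (2003).

Section 1 defines the two problems. Section 2 develops the rounding procedures, and Section 3 constructs matching instances. Section 4 treats small demands, and Section 5 closes with open questions.

## 1. Problem Formulation

Let $G=(N,E)$ be a simple graph on $n$ nodes, with integer demands $1\le d_e\le b$ for $e\in E$, and let $R\ge2$. We refer to edges as demands, and write $d(A)=\sum_{e\in A}d_e$. "No node limit" means $R\ge n$.

A *design* consists of finitely many rings $k$ and allocations $y_{ek}\ge0$. Let $E_k=\{e:y_{ek}>0\}$, let $N_k$ be the set of ends of these demands, and put $n_k=|N_k|$. We require

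$$\sum_k y_{ek}=d_e\quad\forall e,\qquad \sum_e y_{ek}\le b\quad\forall k,\qquad n_k\le R\quad\forall k.$$

The *cost* of the design is $z=\sum_k n_k$. Empty rings are discarded.

A design is *non-split* if the sets $E_k$ partition $E$. To distinguish the input of a rounding procedure from its output, we call the rings of a non-split design *groups*. Thus a group is a set $A$ of demands with load $d(A)\le b$ and at most $R$ nodes.

Let $z_S$ be the least cost of a design, and let $z_U$ be the least cost of a non-split design. Clearly $z_U\ge z_S$.

**Remark 1.** If both problems are confined to the same number $m$ of rings, no constant bounds the ratio, even when both are feasible. Take $m\ge3$, $b=m^2$, and no node limit. Let $G$ be the disjoint union of $K_{m,m}$, with unit demands, and $m$ single edges of demand $m^2-m$.

A split design can put $K_{m,m}$ on one ring, put $m-1$ of the large demands on the other rings, and divide the last demand equally among those rings. Its cost is below $6m$. In a non-split design, each of the $m$ groups has one large demand and exactly $m$ unit demands, and the latter cover at least $2\sqrt m$ nodes. The ratio therefore exceeds $\sqrt m/3$. This is why we leave the number of rings free.

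The *support* of a design is the bipartite graph that joins demand $e$ to ring $k$ whenever $y_{ek}>0$. The following fact is standard.

**Proposition 1.** *Any design can be changed in polynomial time into one whose support is a forest, without enlarging any $E_k$.*

**Proof.** Along a cycle of the support, alternately raise and lower the allocations by the same amount until one becomes zero. All demand totals and ring loads are preserved, and the support loses an edge. Repeat until no cycle remains. ■

Root each tree of the support at a ring. Every demand then has a parent ring, and every non-root ring has a parent demand. A demand with a child ring is *split*. Any other demand is an *own demand* of its parent ring.

An *ear* is a non-root ring with three nodes and two own demands. Because $G$ is simple, these two demands and the parent demand form a triangle, and the ear carries nothing else.

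## 2. Rounding Procedures

Throughout this section, the given design has $m$ rings, cost $z$, and a rooted forest as its support.

### 2.1 Basic Rounding

The *basic rounding* forms a group $O_k$ from the own demands of each ring $k$, and a group $\{e\}$ for each split demand $e$. These groups are feasible. There are at most $2m-1$ of them, since split demands cannot outnumber non-root rings.

**Proposition 2.** *The basic rounding costs at most $5z/3$. It costs at most $3z/2$ if $G$ is triangle-free, at most $4z/3$ if $R=3$, and at most $z$ if $R=2$.*

**Proof.** Charge $O_k$ to ring $k$, and charge the two ADMs of each split demand to one of its child rings. A root is charged at most $n_k$. A non-root ring is charged at most

- $2$ if $n_k=2$, since it has no own demand;
- $4$ if $n_k=3$ and it is not an ear;
- $5$ if it is an ear;
- $n_k+2\le3n_k/2$ if $n_k\ge4$.

This proves every assertion except the one for $R=3$. In that case, charge one ADM of each split demand to its parent and one to a child. A two-node ring is charged at most 2. A three-node ring with $0,1,2,3$ own demands is charged at most $3,4,4,3$, respectively. ■

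### 2.2 An Improvement Routine for Sparse Demand Graphs

Only ears are charged at the rate $5/3$. To approach that rate overall, many ears must hang from a ring with comparatively few nodes, which requires a dense subgraph. For a real number $w$, call an instance *$w$-sparse* if

$$\text{every set of }\nu\text{ nodes, }4\le\nu\le R,\text{ spans at most }w(\nu-3)+3\text{ demands.}\tag{1}$$

**Proposition 3.** *Let $w\ge3$ be rational. In a $w$-sparse instance, the given design can be converted in polynomial time into a non-split design with at most $2m-1$ groups and cost at most*

$$\frac{5w-4}{3w-2}\,z.$$

**Proof.** Put $\lambda=(5w-4)/(3w-2)$ and $\delta=5-3\lambda=2/(3w-2)$. Then $\delta\le2/7$ and $\lambda-1=(w-1)\delta\ge4/7$. By (1), if a set of $\nu$ nodes with $4\le\nu\le R$ spans at least $\mu$ demands, then

$$2+\delta(\mu-\nu-1)\le(\lambda-1)\nu.\tag{2}$$

Start from the basic rounding and process the rings from the leaves upward. Processing ring $k$ may move demands out of $O_k$. They go either to the group $\{e\}$ of a split child $e$ of $k$, or to the group $O_j$ of an ear $j$ that is a child of such an $e$. No move is made when an ear is processed, so all these groups are still unchanged when we reach $k$. No group is ever created.

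Immediately after $k$ is processed, let $c_k$ be the cost of the groups that contain the demands descended from $k$. Let $z_k$ be the sum of $n_j$ over $k$ and its descendant rings. Define

$$X_k=2+c_k-\lambda z_k.$$

Call a non-root ring *top-heavy* if it allocates more than $b/2$ to its parent demand. We shall maintain the following statements.

**(a)** $X_k\le\delta$ for every non-root ring.

**(b)** $X_k\le0$ for every top-heavy ring that is not an ear.

**(c)** $X_k\le2$ for every root.

Summing (c) over the roots proves the proposition. Fix a ring $k$, and assume that the statements hold for its descendants.

*Step 1: Critical demands and their receivers.* For a split child $e$ of $k$, put

$$\xi_e=2+\sum_{j\text{ child of }e}(X_j-2).$$

Call $e$ *critical* if $\xi_e>0$. By (a), a critical demand has exactly one child ring $j$, and $\xi_e=X_j\le\delta$.

If $j$ is not top-heavy, then $d_e\le b/2+y_{ek}$, and we call $\{e\}$ the *receiver* of $e$. If $j$ is top-heavy, then it is an ear by (b), and $d(O_j)<b/2$. In this case the receiver is $O_j$. In both cases, the receiver has load at most $b/2+y_{ek}$, and its nodes are the two ends of $e$ and at most one other node. Different critical demands have different receivers.

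Let $t$ be the number of critical children of $k$, and let $u$ be the number of nodes of $N_k$ not covered by own demands. If the moves made at $k$ save $s$ ADMs, then $X_k=2+(n_k-u)-s-\lambda n_k+\sum_e\xi_e$. Hence

$$X_k\le2+\delta t-(\lambda-1)n_k-u-s.\tag{3}$$

*Step 2: Cases that need no move.* Suppose first that $n_k\le3$.

- A root has $t\le3$, so $X_k\le2+6/7-8/7<2$.
- A non-root ring with two nodes has $X_k=2-2\lambda<0$.
- An ear has $X_k=5-3\lambda=\delta$.
- Any other non-root ring has $n_k=3$, $u\ge1$, and $t\le2$, so $X_k\le3\delta-1<0$.

If $n_k\ge4$ and $t\le1$, then (3) gives $X_k\le2+2/7-16/7=0$. We may therefore assume that $n_k\ge4$ and $t\ge2$.

*Step 3: Applying sparsity.* Call a connected component of the edge set $O_k$ *active* if it contains an end of a critical demand. Let $p$ be the number of active components. We claim that a non-root ring satisfies

$$X_k\le\delta p-(1-\delta)u-s,\tag{4}$$

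and that a root satisfies (4) with $\delta$ added on the right.

Suppose that all components are active. Then there are at least $n_k-u-p$ own demands. Counting also the critical demands and the parent demand, we apply (2) to $N_k$ and obtain

$$2+\delta(t-u-p)\le(\lambda-1)n_k.\tag{5}$$

Together with (3), this gives (4). At a root, the absence of a parent demand costs the extra $\delta$.

Now suppose that some component is inactive. Delete the nodes of all inactive components from $N_k$, and then restore one deleted node. Let $\nu$ be the size of the resulting set. Every component has at least two nodes, so $\nu\le n_k-1$. The $t\ge2$ critical demands cover at least three undeleted nodes, so $\nu\ge4$. The set spans at least $(\nu-1-u-p)+t$ demands. By (2),

$$2+\delta(t-u-p-2)\le(\lambda-1)(n_k-1).$$

Since $2\delta\le\lambda-1$, we again obtain (5), and the claim follows.

It now suffices to make the right side of (4) at most $\delta$, which gives (a) and (c), and to establish (b).

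*Step 4: The case $p\ge2$.* A *pair* $(C,e)$ consists of an active component $C$ and a critical demand $e$ with an end in $C$. The pair is *good* if $d(C)+y_{ek}\le b/2$.

For a good pair, we can move $C$ into the receiver of $e$. The new load is at most $b$. Also, $C\cup\{e\}$ misses some node of $N_k$, because another component has at least two nodes and $e$ has at most one end outside $C$. The enlarged receiver therefore has at most $n_k\le R$ nodes. Since $C$ shares a node with the receiver, the move saves at least one ADM.

Call pairs *disjoint* if they have different components and different demands. Moves for disjoint good pairs can all be made, and their savings add. Let each active component choose a critical demand that meets it. No demand is chosen more than twice, so there is a family of at least $\lceil p/2\rceil$ disjoint pairs.

Ring $k$ has load at most $b$, so at most one pair in any disjoint family fails to be good. If $k$ is top-heavy, every pair is good. We then obtain $s\ge p/2\ge\delta p$, which gives (a) and (b).

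Suppose that $k$ is not top-heavy.

- If $p\ge3$, we obtain $s\ge\lceil p/2\rceil-1\ge(p-1)/3\ge\delta(p-1)$, as required.
- If $p=2$ and $u\ge1$, the right side of (4) is already at most $3\delta-1<0$.
- If $p=2$ and $u=0$, every critical demand meets an active component. The bipartite graph of pairs then has no isolated vertex and at least two vertices on each side. It is not a star, so it has two disjoint pairs. One of them is good, and $s\ge1$ suffices.

*Step 5: The case $p\le1$.* The right side of (4) is at most $\delta$, and it is nonpositive unless $p=1$ and $u=0$. Only (b) remains to be proved in that case.

Let $k$ be top-heavy, and let $C$ be its active component. Every critical demand $e$ has both ends in $C$. Moreover, $d(C)+y_{ek}<b/2$, so the receiver of $e$ has enough spare capacity for all of $C$.

- If $C$ does not span $N_k$, move it into any receiver. The resulting group has at most $n_k$ nodes, and $s\ge2$.
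- If $C$ spans $N_k$ and contains a cycle, there are at least $n_k$ own demands. Then (2) gives $2+\delta t\le(\lambda-1)n_k$, and (3) gives $X_k\le0$ without any move.
- If $C$ is a spanning tree of $N_k$, fix two of its leaves. As $G$ is simple and $t\ge2$, some critical demand $e$ misses one of these leaves, say $v$. Leave the edge at $v$ in $O_k$, and move the rest of $C$ into the receiver of $e$. The cost of $O_k$ falls by $n_k-2$. The receiver gains at most $n_k-3$ nodes, and so has at most $n_k$ nodes. Thus $s\ge1$.

In the first and third cases, (4) gives $X_k\le\delta-1<0$. This establishes (b) and finishes the induction. Every step can be carried out in polynomial time. ■

Recall that a graph has *degeneracy* at most $w$ if every nonempty subgraph has a node of degree at most $w$. Degeneracy never exceeds treewidth.

**Corollary 1.** *The ratio $z_U/z_S$ is at most*

1. *$(5w-4)/(3w-2)$ if $G$ has degeneracy at most $w$, where $w\ge3$;*
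2. *$11/7$ if $G$ is planar;*
3. *$(5R+2)/(3R+2)$ if $R\ge4$.*

**Proof.** We verify (1). For part 1, delete nodes of degree at most $w$ until three nodes remain; these span at most three edges. For part 2, use $3\nu-6=3(\nu-3)+3$. For part 3, the identity $\binom\nu2=\frac{\nu+2}{2}(\nu-3)+3$ allows $w=(R+2)/2$. ■

### 2.3 Forests and Graphs of Degeneracy Two

When there is no node limit, a different procedure extends the formula to $w=1,2$.

**Proposition 4.** *Suppose that $R\ge n$. If $G$ is a forest, then $z_U=z_S$. If $G$ has degeneracy at most two, then $z_U\le3z_S/2$.*

**Proof.** We first show that a connected set of demands with load at most $hb$, where $h$ is a positive integer, can be partitioned into at most $2h-1$ connected groups. Keep a spanning tree, and replace one end of every other edge by a new node. It suffices to partition the resulting tree.

We use induction on $h$. If the load is at most $b$, one group suffices. Otherwise, root the tree and choose a deepest node $v$ whose subtree has load above $b$. A *branch* at $v$ consists of an edge to a child together with that child's subtree.

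If some branch has load above $b$, remove it as two groups: its top edge and the rest. If none does, collect branches until their total load first exceeds $b$. Remove them as two groups: the last branch and the union of the earlier ones. In both cases the groups are connected and feasible. What remains is a tree with load below $(h-1)b$, so induction applies.

Now replace each ring of the given design by one ring for each connected component of $E_k$. The cost is unchanged, and the support is still a forest. Consider one support tree, with $h$ rings and demand set $E'$. The set $E'$ is connected, $d(E')\le hb$, and $\sum_k|E_k|=|E'|+h-1$. A connected group has at most one more node than it has edges, so the partition above costs at most

$$|E'|+2h-1=\sum_k(|E_k|+1).\tag{6}$$

If $G$ is a forest, (6) equals $\sum_kn_k$. If $G$ has degeneracy at most two, then $|E_k|\le2n_k-3$, so (6) is at most $\sum_k(2n_k-2)$. The basic rounding costs at most $\sum_k(n_k+2)$. The cheaper of the two partitions costs at most the average of these bounds, which is $\frac32\sum_kn_k$. Sum over the support trees. ■

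**Remark 2.** The equality for forests can fail under a node limit. Let $b=8$ and $R=6$. Take a demand $(i,j)$ of size 8, six pendant unit demands at $i$, and two at $j$. Two six-node rings suffice, each carrying half of $(i,j)$. Without splitting, $i$ needs three ADMs, $j$ needs two, and the leaves need eight. Hence $z_S\le12<13\le z_U$.

## 3. Classes of Worst-Case Instances

Our main constructions force every feasible group to be acyclic, while a split design can use triangles.

**Proposition 5.** *Call a demand large if it exceeds $b/2$, and small otherwise. Suppose that the nodes are colored so that every large demand joins different colors and every small demand joins equal colors. Suppose also that the small demands form a forest. If there are $h$ large and $l$ small demands, then $z_U\ge2h+l$ for every $R$.*

**Proof.** A group contains at most one large demand. No cycle consists of small demands alone. No cycle has exactly one large demand, since its remaining edges would form a path of a single color. Every group is therefore a forest, and has more nodes than edges. There are $h+l$ edges and at least $h$ groups. ■

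In the constructions that use Proposition 5, small demands equal 1, large demands equal $a\ge2$, and $b=2a-1$. To *cap* a large demand $(i,j)$, add a new node $x$ with the color of $i$, a small demand $(x,i)$, and a large demand $(x,j)$. Capping preserves the hypotheses of Proposition 5. The new triangle has load $b+2$, so a three-node ring can carry all of it except two units of $(i,j)$.

**Example 1.** Let $b=25$ and $R=4$, both of which occur among the test parameters of Sherali et al. (2000). Color two nodes of $K_4$ red and two blue. Give the four red–blue edges demand 13 and the other two edges demand 1. Cap three of the large demands, obtaining a graph on seven nodes. Three triangle rings and one ring on $K_4$, with load $13+2+6=21$, show that $z_S\le13$. Proposition 5 gives $z_U\ge2\cdot7+5=19$. Forbidding splitting thus raises the cost by at least 46%.

**Proposition 6.** *The price of non-splitting is $(5w-4)/(3w-2)$ for demand graphs of treewidth at most $w$, and also for those of degeneracy at most $w$. This holds for every integer $w\ge3$, and for $w=1,2$ among instances with no node limit. Over all instances, the price is $5/3$.*

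**Proof.** The upper bounds were proved in Section 2, and the case $w=1$ needs nothing further.

Start with a colored node set $V$, a set $T$ of large demands between different colors, and a forest $F$ of small demands within colors. Cap every demand in $T$. Choose $b\ge2|T|+|F|$ and $R\ge\max\{|V|,3\}$. Use one ring for each cap, and one ring on $V$ for $F$ and all the leftover units. By Proposition 5,

$$\frac{z_U}{z_S}\ge\frac{5|T|+|F|}{3|T|+|V|}.\tag{7}$$

For $w\ge2$, apply this construction to $K_{w,s}$. Color red the side of size $s$ and one node of the other side. Color the remaining $w-1$ nodes blue. Then $F$ is a star with $s$ edges, and $|T|=(w-1)s$. The graph $K_{w,s}$ has treewidth at most $w$, and attaching triangles along edges preserves this bound. Inequality (7) becomes

$$\frac{z_U}{z_S}\ge\frac{(5w-4)s}{(3w-2)s+w}.$$

Let $s\to\infty$. For the last assertion, let $w\to\infty$ as well. ■

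That construction collects the leftover traffic on one large ring. The next one passes it along a chain of four-node rings.

**Proposition 7.** *For every fixed $R\ge4$, the price of non-splitting for planar demand graphs is $11/7$.*

**Proof.** Corollary 1 gives the upper bound. For the lower bound, fix $L\ge2$ and put $a=5L$. Take red nodes $u_0,\ldots,u_L$ and blue nodes $v_0,\ldots,v_L$. Introduce

- small demands $(u_{i-1},u_i)$ and $(v_{i-1},v_i)$, for $1\le i\le L$;
- large demands $(u_{i-1},v_i)$ and $(v_{i-1},u_i)$, for $1\le i\le L$;
- large demands $g_i=(u_i,v_i)$, for $1\le i\le L-1$.

Cap each demand $(u_{i-1},v_i)$. The result is a subgraph of a graph built by successively gluing copies of $K_4$ and $K_3$ along single edges, so it is planar. It has $4L-1$ large and $3L$ small demands. Proposition 5 gives $z_U\ge11L-2$.

For a split design, use the $L$ triangle rings and, for $1\le i\le L$, a ring $i$ on $\{u_{i-1},v_{i-1},u_i,v_i\}$. Ring $i$ carries its two small demands, all of $(v_{i-1},u_i)$, and two units of $(u_{i-1},v_i)$. This leaves spare capacity $a-5$.

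Put $a-5i$ units of $g_i$ on ring $i$ and $5i$ units on ring $i+1$. Each of the $L$ four-node rings receives exactly $a-5$ such units. Thus $z_S\le7L$, and we let $L\to\infty$. ■

**Remark 3.** This split design has $m=2L$ rings, whereas every non-split design needs at least $4L-1$ groups. The bound $2m-1$ in Proposition 3 is therefore also best possible.

**Corollary 2.** *Let $\rho(R)$ be the price of non-splitting for node limit $R$. Then $\rho(2)=1$, $\rho(3)=4/3$, and $\rho(4)=11/7$. For $R\ge4$,*

$$\frac{11}{7}\le\rho(R)\le\frac{5R+2}{3R+2},\qquad\text{and}\qquad\rho(R)=\frac53-\frac4{9R}+O(R^{-3/2}).$$

**Proof.** Given Propositions 2 and 7 and Corollary 1, only the lower bound for $R=3$ and the expansion remain.

For $R=3$, let $b=4$, and take a four-cycle of unit demands with one chord of demand 4. Splitting the chord equally between two triangles costs 6. Without splitting, the chord fills a group. Every other group has at most two edges, and costs at least $3/2$ per edge. Hence $z_U\ge8$.

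For the expansion, the upper bound equals $5/3-4/(9R+6)$. For the lower bound, put $q=\lceil\sqrt R\rceil$ and divide $R$ nodes into at most $q$ color classes of size at most $q$. Let $F$ consist of a spanning star in each class, and let $T$ contain all pairs of differently colored nodes. Then $|F|\ge R-q$ and $|T|\ge R(R-q)/2$. By (7),

$$\frac53-\rho(R)\le\frac{2R/3+q}{3|T|+R}\le\frac4{9R}+O(R^{-3/2}).\qquad■$$

**Corollary 3.** *The price of non-splitting is $3/2$ for triangle-free demand graphs, and also for bipartite ones.*

**Proof.** Proposition 2 gives the upper bound. Color the two sides of $K_{s,s}$ differently, and make all its demands large. For each edge $(i,j)$, add a path $i,x,x',j$ through two new nodes, with demands $1,a,1$. Give $x$ the color of $i$ and $x'$ the color of $j$. The graph is bipartite, and Proposition 5 gives $z_U\ge6s^2$.

Each added four-cycle has load $b+3$. For large $a$ and $R$, give each such cycle a ring, and put three units of every $(i,j)$ on one common ring. This gives $z_S\le4s^2+2s$. Let $s\to\infty$. ■

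## 4. The Effect of Small Demands

The preceding instances use demands larger than $b/2$. When all demands are at most $\alpha b$, the loss tends to zero with $\alpha$, but only at the rate $\sqrt\alpha$.

**Proposition 8.** *For $0<\alpha\le1$, let $\sigma(\alpha)$ be the price of non-splitting for instances in which every demand is at most $\alpha b$. Let $\kappa$ be the least positive integer with $\alpha\binom\kappa2>1$. Then*

$$1+\frac2{\kappa+2}\le\sigma(\alpha)\le1+\frac2\kappa.$$

*In particular, $\sigma(\alpha)=1+\sqrt{2\alpha}+O(\alpha)$ as $\alpha\to0$.*

**Proof.** For the upper bound, modify the basic rounding as follows. Choose a child ring $k$ for each split demand $e$. If $n_k<\kappa$, add $e$ to $O_k$. This is feasible because $d(E_k)\le\alpha b\binom{n_k}2\le b$. Otherwise, keep the group $\{e\}$ and charge it to $k$. A ring is now charged at most $n_k$ if $n_k<\kappa$, and at most $n_k+2\le(1+2/\kappa)n_k$ otherwise.

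For the lower bound, put $M=\binom\kappa2$, and take $s\ge(\kappa+4)^2$ disjoint copies of $K_\kappa$. Give each of their edges demand $a$, let $b=Ma-1$, and impose no node limit. Mark one edge in each copy, and call its ends *terminals*. Join every two terminals in different copies by a unit demand. Since $\alpha M>1$, we can choose $a$ so large that $a\le\alpha b$ and $\binom{2s}2\le b$.

Give each copy a ring that carries all its traffic except one unit of the marked edge. A single ring on the terminals carries everything else. Hence $z_S\le(\kappa+2)s$.

Consider an optimal non-split design. We may assume that its cost is at most $(\kappa+4)s$, since otherwise the desired bound already holds. Call a group *big* if it has at least $\sqrt s$ nodes. There are at most $(\kappa+4)\sqrt s$ big groups, and each contains fewer than $M$ edges of the copies. Thus all but at most $M(\kappa+4)\sqrt s$ copies have no edge in a big group. We claim that the nodes of any such copy $Q$ account for at least $\kappa+4$ ADMs.

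A terminal has at least $2s-1$ neighbors. If a terminal of $Q$ lies in no big group, it lies in at least $(2s-1)/\sqrt s\ge\kappa+4$ groups, and the claim holds.

Otherwise, big groups account for at least two ADMs at $Q$. Since $Q$ has load $b+1$, its edges occupy at least two further groups. If one of these contains all the nodes of $Q$, they account for at least $\kappa+2$ ADMs at $Q$. If none does, then every node of the clique $Q$ lies in at least two of them, which gives at least $2\kappa\ge\kappa+2$ ADMs. The claim follows.

Summing over the disjoint copies gives

$$z_U\ge(\kappa+4)\bigl(s-M(\kappa+4)\sqrt s\bigr).$$

Letting $s\to\infty$ proves the lower bound. The expansion follows from $\kappa=\sqrt{2/\alpha}+O(1)$. ■

## 5. Summary and Conclusions

When every demand fits on a ring and the number of rings is unrestricted, forbidding demand splitting raises the ADM cost by a worst-case factor of exactly $5/3$. The near equality observed by Sherali et al. (2000) therefore does not hold in general, and it already fails on a seven-node instance. We also found the exact factor for planar graphs, triangle-free graphs, each treewidth bound $w\ge3$, and each node limit $R\le4$. Without a node limit, the treewidth formula extends to $w=1,2$, so splitting saves nothing on forests.

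The rounding procedures apply to any feasible design. Under the same assumptions, a $\gamma$-approximation algorithm for either problem thus yields a $(5\gamma/3)$-approximation algorithm for the other.

Two questions remain open. The first is the exact value of $\rho(R)$ for each $R\ge5$; for example, we have $11/7\le\rho(5)\le27/17$. The second is the exact price for a fixed capacity, such as $b=48$, since our limiting constructions let $b$ grow.
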